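# Singular Graph Covers and the Periodic Behavior of Min-Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly when a quadratic minimization problem with rational coefficients has a finite graph cover with more than one critical point. The answer is a local-global principle. Twist each edge of a connected positive definite matrix $\Gamma$ by a variable and take the determinant. Some finite cover of $\Gamma$ is singular if and only if $\Gamma$ is not walk-summable and the constant term of this determinant is an integer combination of its other coefficients. We apply this to the conjecture of Ruozzi, Thaler, and Tatikonda that covers always explain the periodic behavior of min-sum. For rational quadratic problems, a nondegenerate oscillation comes with a new fixed point on a cover precisely when the divisibility condition holds. The condition can fail: we give a problem on twelve variables where min-sum has period four although every cover has a unique critical point.

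## 1. Introduction

The min-sum algorithm cannot tell a graph from its covers. Ruozzi, Thaler, and Tatikonda [1] used this fact to study the problem

$$\min_x \tfrac12 x^T\Gamma x-h^Tx,$$

where $\Gamma$ is symmetric positive definite. They showed that solutions of period two, and periodic solutions on a single cycle, become fixed points on a cover. They conjectured that covers account for all periodic behavior.

The estimates at a fixed point form a critical point of the objective, so a cover can produce new estimates only if its matrix is singular. This raises a basic question: which matrices have a singular cover? One necessary condition is known.

**Definition 1.1.** *Let $\Delta$ be the diagonal part of $\Gamma$, and let $\rho$ be the spectral radius of $|I-\Delta^{-1/2}\Gamma\Delta^{-1/2}|$, with absolute values taken entrywise. $\Gamma$ is **walk-summable** if $\rho<1$.*

Min-sum converges on walk-summable matrices [3], [4], and these are exactly the matrices whose covers are all positive definite [1, Theorem 4.2], [2]. When $\rho>1$, some 2-cover has a negative eigenvalue. Whether some cover, of any degree, has the eigenvalue zero turns out to be a question of arithmetic.

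Give each edge a variable $z_{ij}=z_{ji}^{-1}$. Let $\Gamma(z)$ have diagonal entries $\Gamma_{ii}$ and off-diagonal entries $\Gamma_{ij}z_{ij}$, and set

$$P(z)=\det\Gamma(z).$$

The constant term $\mu$ of this Laurent polynomial is the weighted matching polynomial of $\Gamma$. The other monomials correspond to disjoint unions of oriented cycles.

**Definition 1.2.** *Let $\Gamma$ be nonsingular with entries in a number field. A prime $\mathfrak p$ **obstructs** $\Gamma$ if $|\mu|_{\mathfrak p}>|c|_{\mathfrak p}$ for every other coefficient $c$ of $P$.*

Over $\mathbb Q$, there is no obstructing prime exactly when $\mu$ is an integer combination of the other coefficients. We prove that walk-summability and obstructing primes are the only reasons why a connected rational positive definite matrix can fail to have a singular cover (Theorem 3.2). One polynomial therefore decides a question about all finite covers. We also prove a version for indefinite matrices over totally real fields (Theorem 3.3). In Section 7 we determine when an oscillation comes with a new fixed point on a cover, and we give a counterexample to the conjecture of [1].

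The closest arithmetic result is the proof of Smyth's conjecture by Ellenberg and Hardt [5]. They give a local-global principle for one linear equation in identically distributed random variables. We follow their plan of combining local distributions into an approximate global one and then correcting it. In our setting there are many equations, distributions of pairs must agree, and the local solutions must first be shown to exist and have full rank. The passage from consistent local distributions to a cover is that of Vontobel and Koetter [6].

Estes [7] and Salez [8] realize every totally real algebraic integer as a graph eigenvalue, but do not prescribe the local structure of the graph. Watanabe [9] studies the fixed points of the variance updates, whereas our question concerns the means.

## 2. Preliminaries

Throughout, $G$ is the graph of nonzero off-diagonal entries of $\Gamma$. We assume that $G$ is connected.

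### 2.1. Min-Sum and Critical Points

Starting from zero messages, min-sum computes

$$m^t_{i\to j}(y)=\min_x\Big[\tfrac12\Gamma_{ii}x^2-h_ix+\Gamma_{ij}xy+\sum_{k\in\partial i-j}m^{t-1}_{k\to i}(x)\Big].$$

Up to an additive constant, $m^t_{i\to j}(y)=-\frac12a^t_{ij}y^2+b^t_{ij}y$, where

$$a^t_{ij}=\Gamma_{ij}^2/A^t_{ij},\qquad A^t_{ij}=\Gamma_{ii}-\sum_{k\in\partial i-j}a^{t-1}_{ki},\tag{1}$$

provided that $A^t_{ij}>0$. The estimate $x_i^t$ minimizes the belief $\frac12\Gamma_{ii}x^2-h_ix+\sum_{k\in\partial i}m^t_{k\to i}(x)$. The belief is *nondegenerate* if its curvature $A_i^t=\Gamma_{ii}-\sum_k a^t_{ki}$ is positive. As in [1], min-sum *converges to a solution of period $k$* if the messages and estimates converge along each residue class of $t$ modulo $k$.

Suppose $\Gamma x=h$, and put $e^t_{ij}=(m^t_{i\to j})'(x_j)-\Gamma_{ij}x_i$. Differentiating the update gives

$$e^t_{ij}=-\frac{\Gamma_{ij}}{A^t_{ij}}\sum_{k\in\partial i-j}e^{t-1}_{ki},\qquad x^t_i=x_i-\frac1{A_i^t}\sum_{k\in\partial i}e^t_{ki}.\tag{2}$$

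The next lemma is standard (see [10], [2]) and does not require $\Gamma$ to be definite.

**Lemma 2.1.** *The estimates at a fixed point with nondegenerate beliefs solve $\Gamma x=h$. Conversely, if (1) has a fixed point with nondegenerate beliefs, then every solution of $\Gamma x=h$ is the estimate of a fixed point of min-sum.*

*Proof.* At a fixed point, the edge belief has the two vertex beliefs as its min-marginals, so it is minimized at $(x_i,x_j)$. Hence $m'_{i\to j}(x_j)=\Gamma_{ij}x_i$, and stationarity of the belief at $j$ reads $(\Gamma x)_j=h_j$. For the converse, choose $b$ so that $e=0$ in (2). □

### 2.2. Covers and Twists

A *twist* of size $k$ assigns invertible $k\times k$ matrices $U_{ij}=U_{ji}^{-1}$ to the edges. The matrix $\Gamma(U)$ has blocks $\Gamma_{ii}I$ and $\Gamma_{ij}U_{ij}$. The *$k$-covers* of $\Gamma$ are its twists by permutation matrices, and the linear term on a cover repeats each $h_i$ $k$ times.

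The polynomial $P$ satisfies $P(z)=P(z^{-1})$. In any one variable it has the form

$$P=p_+z_e+p_0+p_-z_e^{-1}.\tag{3}$$

Let $\mathbb T$ be the complex torus on which all $|z_e|=1$. If $\Gamma$ is real, then $\Gamma(z)$ is Hermitian on $\mathbb T$.

**Lemma 2.2.** *Let $\Gamma$ be real and nonsingular. Suppose that the number of negative eigenvalues of $\Gamma(z)$ is not constant on $\{z\in\mathbb T:P(z)\ne0\}$. Then $P$ has a zero on $\mathbb T$ at which its differential is nonzero. In particular, $P$ changes sign.*

*Proof.* Suppose there is no such zero. By (3), on each circle along which one coordinate varies, $P$ either vanishes identically or has at most one zero. Take two points with $P\neq0$ and move from one to the other a coordinate at a time. After a small perturbation of the two points, $P\ne0$ at every intermediate point, and each move can follow an arc that avoids the zeros. Thus $\{P\neq0\}$ is connected, and the number of negative eigenvalues is constant on it. □

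**Lemma 2.3.** *Let $\Gamma$ be nonsingular over a number field $K$. A prime $\mathfrak p$ does not obstruct $\Gamma$ if and only if $P$ has a zero, over a finite extension of $K_{\mathfrak p}$, with all $|z_e|_{\mathfrak p}=1$.*

*Proof.* If $\mathfrak p$ obstructs, then $|P(z)|=|\mu|\neq0$ at all such points. Otherwise, scale $P$ so that its largest coefficient is a unit. Some nonconstant monomial has a unit coefficient, and so does its inverse. Hence $p_+$ and $p_-$ in (3) are nonzero modulo $\mathfrak p$ for some $e$. Choose the other variables to be units, in a finite extension, at which $p_+p_-$ is a unit. Both roots $z_e$ of (3) are then units. □

## 3. Graph Covers and Divisibility

**Example 3.1.** *The matrices*

$$\Gamma_1=\begin{pmatrix}9&2&4&4\\2&9&4&4\\4&4&9&2\\4&4&2&9\end{pmatrix},\qquad \Gamma_2=\begin{pmatrix}9&2&3&5\\2&9&5&3\\3&5&9&2\\5&3&2&9\end{pmatrix}$$

*are both positive definite with $\rho=10/9$.*

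Every cover of $\Gamma_1$ has odd determinant, and so does every 2-cover of $\Gamma_2$. Nevertheless, Corollary 3.4 below shows that some cover of $\Gamma_2$ is singular.

**Theorem 3.2.** *Let $\Gamma$ be a rational positive definite matrix with connected graph. The following are equivalent:*

1. *Some finite cover of $\Gamma$ is singular.*
2. *$\Gamma$ is not walk-summable, and the constant term of $P$ is an integer combination of its other coefficients.*
3. *$P$ has a zero with all $|z_e|=1$ over $\mathbb C$, and also over $\overline{\mathbb Q}_p$ for every prime $p$.*

We deduce this from a more general statement.

**Theorem 3.3.** *Let $\Gamma$ be a symmetric matrix over a totally real number field $K$, with connected graph and nonzero principal minors. Suppose that $P$ changes sign on $\mathbb T$ under every embedding $K\to\mathbb R$. Then some finite cover of $\Gamma$ is singular if and only if no prime of $K$ obstructs $\Gamma$.*

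*Proof of Theorem 3.2.* Let $z^\circ_{ij}=-\operatorname{sign}\Gamma_{ij}$. The least eigenvalue of $\Delta^{-1/2}\Gamma(z)\Delta^{-1/2}$ is at least $1-\rho$ on $\mathbb T$, with equality at $z^\circ$. It is positive at $z=1$.

- $(2\Leftrightarrow3)$ By continuity, $P$ has a zero on $\mathbb T$ exactly when $\rho\ge1$. Now apply Lemma 2.3.
- $(1\Leftrightarrow2)$ If $\rho<1$, both statements fail by [1, Theorem 4.2]. If $\rho=1$, then $P(z^\circ)=0$. This expresses $\mu$ as a signed sum of the other coefficients, and it makes the 2-cover defined by $z^\circ$ singular. If $\rho>1$, then $P$ changes sign by Lemma 2.2, and Theorem 3.3 applies. □

*Proof of Theorem 3.3.* We reduce the theorem to the results of Sections 5 and 6.

Since $P$ is not constant, $G$ has a cycle. Delete leaves repeatedly, and let $B$ be the set of vertices of degree at least three in what remains. If a single cycle remains, let $B$ consist of one of its vertices. Each component $T$ of $G-B$ is a tree, attached to $B$ by one or two edges.

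Eliminate these trees by taking a Schur complement. On a tree, a twist can be removed by a change of basis. The elimination therefore changes the diagonal entries on $B$ by scalars that do not depend on the twist. A tree attached by two edges lies along a path $\lambda$ with both ends in $B$, and it contributes an edge of weight

$$\pm\Big(\prod_{ij\in\lambda}\Gamma_{ij}\Big)\det\Gamma_{T-\lambda}\big/\det\Gamma_T\ne0.$$

Here subscripts denote principal submatrices. The twist on the new edge is the product of the twists along $\lambda$.

We call the resulting weighted multigraph the *core*. We keep parallel edges separate, and a loop of weight $w$ contributes $w(U+U^{-1})$ to its diagonal block. The core has nonzero principal minors. Its polynomial $P$ is the original one up to a constant factor and the merging of variables along paths. It has a singular cover if and only if $\Gamma$ does. Lemmas 2.2 and 2.3 apply to it unchanged.

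If the core is a single loop, then $P=\gamma+w(z+z^{-1})$, and all conjugates of $\gamma/w$ lie in $(-2,2)$. There is no obstructing prime exactly when $\gamma/w$ is an algebraic integer. By Kronecker's theorem, this holds exactly when $P$ vanishes at a root of unity, that is, when some cover is singular.

Otherwise the core has minimum degree at least three. A kernel vector of a finite cover lifts to a solution on the universal cover that takes finitely many values. By Theorem 5.2, there is then no obstructing prime. Conversely, if no prime obstructs, Theorems 5.1 and 5.2 supply the hypotheses of Theorem 6.1, which gives a singular cover. □

**Corollary 3.4.** *Let $\Gamma$ be an integer positive definite matrix with connected graph. Suppose that, for every prime $p$, each row has at least two off-diagonal entries not divisible by $p$. Then $\Gamma$ is walk-summable if and only if all of its covers are nonsingular.*

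*Proof.* We check that no prime obstructs. If $G$ is a cycle, its edge weights are $\pm1$ and this is clear. Otherwise, build a solution of $\Gamma x=0$ on the universal cover outward from a copy of a core vertex, which gets the value 1. Each equation has a $p$-adic unit coefficient on a value that has not yet been chosen, so all values can be taken in $\mathbb Z_p$. Restrict this solution to the core and apply Theorem 5.2. □

For these matrices, "positive definite" in the characterization of [1] can thus be weakened to "nonsingular." Theorem 3.3 also applies to $A-\lambda I$, where $A$ is any connected rational weighted graph. When the hypotheses hold, it decides whether the totally real number $\lambda$ is an eigenvalue of a finite cover of $A$.

## 4. Stars and Subsystems

In Sections 4–6, $\Gamma$ is a core of minimum degree at least three, with diagonal entries $\gamma_v$ and edge weights $w_e\ne0$. Orient the edges. An edge $e$ from $u$ to $v$ has half-edges $e^-$ at $u$ and $e^+$ at $v$.

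A *star* at $v$ consists of a value $x_v$ and a value $y_\alpha$ across each half-edge $\alpha$ at $v$, subject to

$$\gamma_vx_v+\sum_{\alpha\text{ at }v}w_\alpha y_\alpha=0.$$

The stars at $v$ form a space $V_v$ whose dimension is the degree $d_v$. A *state* of $e$ is a pair of values at its two ends, that is, an element of $V_e=K^2$. Each half-edge gives a surjection from stars to states:

$$\pi_{e^-}s_u=(x_u,y_{e^-}),\qquad \pi_{e^+}s_v=(y_{e^+},x_v).$$

Define a map between spaces of equal dimension by

$$D(z):\bigoplus V_v\to\bigoplus V_e,\qquad (D(z)s)_e=\pi_{e^-}s_u-z_e\pi_{e^+}s_v.$$

Adjoining the vertex equations as extra rows and eliminating the $y_\alpha$ shows that

$$\det D(z)=c\,P(z)\prod_e z_e,\qquad c\neq0.\tag{4}$$

In particular, $D=D(1)$ is invertible. We use the same notation over extensions of $K$.

**Definition 4.1.** *A **subsystem** $S$ consists of subspaces $S_v\subseteq V_v$ and $S_e\subseteq V_e$ with $\pi_\alpha S_v\subseteq S_e$ for every half-edge $\alpha$ of $e$ at $v$. It is **onto** if all these inclusions are equalities. We write $\chi(S)=\sum_v\dim S_v-\sum_e\dim S_e$.*

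We will use the following count twice. Suppose that spaces $S_e$ and numbers $\epsilon_v\in\{0,1\}$ are given, such that the value at an end $v$ of $e$ vanishes identically on $S_e$ exactly when $\epsilon_v=0$. Call $e$ *tied* if both ends have $\epsilon=1$ and $S_e$ is a line.

The vectors $(x_v,(y_\alpha))$ whose states lie in the $S_e$ form a space of dimension $\epsilon_v+\sum_\alpha(\dim S_e-\epsilon_v)$. Let $\eta_v=0$ if the equation at $v$ holds identically on this space, and let $\eta_v=1$ otherwise. Taking each $S_v$ as large as possible gives

$$\chi(S)=\sum_v(\epsilon_v-\eta_v)-\#\{\text{tied edges}\}.\tag{5}$$

This count is valid over any field and for any linear equations at the vertices.

**Lemma 4.2.** *Over any extension of $K$, a nonzero onto subsystem with $\chi(S)\ge0$ is the whole system.*

*Proof.* Since $S$ is onto, the numbers $\epsilon_v$ are well defined, and $\chi(S)$ is at most the right side of (5). Call $v$ *free* if $\epsilon_v=1$ and $\eta_v=0$. Every edge space at a free vertex is a line, since otherwise one $y_\alpha$ could be varied alone.

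Let $T$ be a component of the subgraph induced on the free vertices. All its edges are tied. Together with the tied edges that meet it, $T$ contributes at most 1 to (5). Equality requires that $T$ be a tree whose outside neighbors all have $\epsilon=0$. In that case the lines $S_e$ would give a kernel vector of $\Gamma_T$, which is impossible.

All contributions to (5) are therefore nonpositive, so all are zero. A vertex with $\epsilon=0$ that has a neighbor with $\epsilon=1$ contributes $-1$. By connectivity, $\epsilon\equiv1$. A component $T$ would now meet at least $3|T|/2$ tied edges and contribute a negative amount. Hence there are no free vertices and no tied edges. Every $S_e$ is $V_e$, and $\chi(S)\ge0$ forces $S_v=V_v$. □

## 5. Local Solutions

### 5.1. The Real Case

**Theorem 5.1.** *If $\Gamma$ is real and $P$ changes sign on $\mathbb T$, then there are positive definite covariances $C_v$ on $V_v$ and $C_e$ on $V_e$ with $\pi_\alpha C_v\pi_\alpha^T=C_e$ for every half-edge.*

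*Proof.* Let $U$ be a unitary twist of size $k$. A kernel vector of $\Gamma(U)$ is the same as a family $s_v\in V_v\otimes\mathbb C^k$ with

$$\pi_{e^-}s_u=(I\otimes U_e)\,\pi_{e^+}s_v.$$

Write $s_v^1,\dots,s_v^k$ for the components. Since $U_e$ is unitary, the semidefinite covariances $\operatorname{Re}\sum_a s_v^a(s_v^a)^*$ agree on every edge. Their ranges are spanned by the real and imaginary parts of the components.

Call $U$ *simple* if the real function $\det\Gamma(\cdot)$ on unitary twists vanishes at $U$ with nonzero differential. The kernel is then one-dimensional. Simple twists exist by Lemma 2.2. Let $S$ be the sum of the ranges above over all simple twists of all sizes. It is a nonzero onto subsystem. We claim that $D(\bigoplus S_v)=\bigoplus S_e$.

Fix a simple twist $U$ of size $k$ with kernel vector $s$, an edge $f$ from $u$ to $v$, and an index $a\le k$. The twist $U\oplus1$ is simple because $\det\Gamma\ne0$. Multiply its matrix on $f$, on the left, by the rotation through an angle $t$ in the coordinates $a$ and $k+1$.

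By the implicit function theorem, for small $t$ we can adjust $U$ continuously, among unitary twists of size $k$, so that the resulting twist stays singular. It then stays simple, and has a continuous kernel vector $s(t)$ with $s(0)=(s,0)$.

The vector $Ds^{k+1}(t)$ vanishes on every edge other than $f$. On $f$ it equals

$$(1-\cos t)\,\pi_{f^-}s_u^{k+1}(t)\pm\sin t\;\pi_{f^-}s_u^a(t).$$

It lies in the closed subspace $D(\bigoplus S_v)\otimes\mathbb C$. Divide by $t$ and let $t\to0$. We find that this subspace contains the vector equal to $\pi_{f^-}s_u^a$ on $f$ and to zero elsewhere. The real and imaginary parts of such vectors span $\bigoplus S_e$, which proves the claim.

Thus $\chi(S)\ge0$, and $S$ is the whole system by Lemma 4.2. A finite sum of the covariances above is therefore positive definite. □

### 5.2. The $\mathfrak p$-adic Case

Let $F=K_{\mathfrak p}$, with ring of integers $\mathcal O$, uniformizer $\varpi$, and residue field $\mathbb F$. Lattices of full rank $L_v\subset V_v\otimes F$ and $L_e\subset V_e\otimes F$ are *compatible* if $\pi_\alpha L_v=L_e$ for every half-edge.

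**Theorem 5.2.** *The following are equivalent:*

1. *$\mathfrak p$ does not obstruct $\Gamma$.*
2. *The equation $\Gamma x=0$ has a nonzero bounded $F$-valued solution on the universal cover.*
3. *Compatible lattices exist.*

*Proof.*

**$(1\Rightarrow2)$** Take a zero $z$ from Lemma 2.3 and a kernel vector $x$ of $\Gamma(z)$. Fix a root of the universal cover. At each copy of $v$, place $x_v$ times the product of the twists along the path from the root. This is a bounded solution over a finite extension of $F$. Apply a suitable $F$-linear functional to its values.

**$(2\Rightarrow3)$** Let $L_v$ and $L_e$ be the stars and states, at a copy of $v$ or $e$, of the solutions bounded by 1. By deck transformations, the choice of copy does not matter. These are bounded $\mathcal O$-modules with $\pi_\alpha L_v=L_e$. Their spans form a nonzero onto subsystem $S$. By Lemma 4.2, it suffices to show that $D^{-1}(\bigoplus S_e)\subseteq\bigoplus S_v$.

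Let $t\in\bigoplus S_e$ and $s=D^{-1}t$. For each copy $\tilde e$ of each edge $e$, choose a solution $y^{\tilde e}$ whose state on $\tilde e$ is $t_e$. Using deck transformations, we can make these solutions uniformly bounded.

Root the universal cover at a copy of $v$. At each copy $\tilde u$ of each vertex $u$, place the star

$$s_u+\sum_{\tilde e}\pm\,(\text{the star of }y^{\tilde e}\text{ at }\tilde u).$$

The sum runs over the path from the root to $\tilde u$, with a plus sign when the path follows the orientation. Since $Ds=t$, neighboring stars agree on their common edge, so they define a solution. This solution is bounded by the ultrametric inequality, and its star at the root is $s_v$. Hence $s_v\in S_v$.

**$(3\Rightarrow1)$** Choose compatible lattices for which the finite group

$$\Big(\bigoplus L_e\Big)\Big/D\Big(\bigoplus L_v\Big)\tag{6}$$

is as small as possible. We proceed in three steps.

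*Step 1: a normal form.* Rescale the variables so that $x_v(L_v)=\mathcal O$. For an edge $e$, the two coordinates $f_0,f_3$ on $V_e$ are then primitive elements of the dual of $L_e$. A plane over $\mathbb F$ contains at least three lines, so we can choose $f_1,f_2$ such that each pair $f_{i-1},f_i$ is a basis of this dual.

Define $w_1,w_2,w_3$ by $w_i\,f_{i-1}\wedge f_i=w_e\,f_0\wedge f_3$. Then

- $w_if_{i-1}+w_{i+1}f_{i+1}$ is a multiple of $f_i$ for $i=1,2$;
- $w_ef_3-w_1f_1$ is a multiple of $f_0$;
- $w_ef_0-w_3f_2$ is a multiple of $f_3$.

We may therefore replace $e$ by a path with values $f_0,\dots,f_3$ and weights $w_1,w_2,w_3$, absorbing these multiples into the diagonal.

At each new vertex, both maps $\pi_\alpha$ are isomorphisms. The replacement thus changes neither the set of compatible families nor the groups (6). By (4), it changes $P$ only by a constant factor and by splitting $z_e$ into a product of three variables.

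After treating every edge, we have a symmetric matrix on a simple graph, still denoted $\Gamma$, with all $L_e=\mathcal O^2$. By minimality, $L_v$ consists of all integral stars. Let $b_v$ be the largest absolute value in row $v$. Since $L_v$ maps onto every $L_e$, the maximum $b_v$ is attained by at least two off-diagonal entries.

*Step 2: the reduction modulo $\mathfrak p$ has no subsystem with $\chi>0$.* We use a lattice modification of the kind introduced by Langton [11]. Suppose that $S$ is a subsystem of $L/\varpi L$ with $\chi(S)>0$, of least total dimension.

Then $S$ is onto. Otherwise we could shrink some $S_e$ to the image from one end, and shrink the space at the other end to the preimage, without decreasing $\chi$.

Let $L'$ be $\varpi^{-1}$ times the preimage of $S$ in $L$. These lattices are compatible. Passing to them divides the order of (6) by $|\mathbb F|^{\chi(S)}$, which contradicts minimality.

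*Step 3: the reduced determinant is not constant.* Divide each row $v$ by the power of $\varpi$ of absolute value $b_v$. Call the resulting integral matrix $M$, and its reduction $\bar M$. The space $L_v/\varpi L_v$ is defined by row $v$ of $\bar M$.

If $\bar M_{vu}\ne0$, then $b_u\ge b_v$. So $\bar M$ is block triangular, with one symmetric diagonal block for each value of $b_v$.

Suppose that the block at some level $b$ has identically zero twisted determinant. Lemma A.1 gives trees $X_1,\dots,X_m$ in the graph of that block, with nowhere zero kernel vectors $\phi_a$. Their set $Y$ of outside neighbors in that graph has $|Y|<m$. Let $X=\bigcup X_a$.

Set $\epsilon_v=1$ if $v\in X$ or $b_v<b$, and set $\epsilon_v=0$ otherwise. On the edges of $X_a$, let $S_e$ be the line given by $\phi_a$. On all other edges, let $S_e$ be as large as $\epsilon$ allows. Then $\eta_v=0$ on $X$. By triangularity, a vertex with $\epsilon_v=0$ has $\eta_v=0$ unless it lies in $Y$. Now (5) gives

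$$\chi(S)\ge|X|-|Y|-(|X|-m)>0,$$

contrary to Step 2.

Every diagonal block therefore has a nonzero twisted determinant, and different blocks involve disjoint variables. The block at the highest level has minimum degree at least two by Step 1. Its determinant is not constant, by Lemma A.2.

It follows that $\det M(z)$ has integral coefficients and a nonconstant monomial with a unit coefficient. Since $\det M(z)$ is a constant multiple of $P$, the prime $\mathfrak p$ does not obstruct $\Gamma$. □

## 6. From Local Solutions to a Finite Cover

**Theorem 6.1.** *Suppose that covariances as in Theorem 5.1 exist under every embedding $K\to\mathbb R$, and that compatible lattices exist at every prime. Then some finite cover of $\Gamma$ is singular.*

We first assemble the local data. At all but finitely many primes, the $\gamma_v$ are integral and the $w_e$ are units, so we may use the lattices of integral stars and states. A lattice over the integers of $K$ can be changed arbitrarily at finitely many completions. Hence there are lattices $\Lambda_v\subset V_v$ and $\Lambda_e\subset V_e$ with $\pi_\alpha\Lambda_v=\Lambda_e$.

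Regard these as $\mathbb Z$-lattices. The space $\Lambda\otimes_{\mathbb Z}\mathbb R$ is a direct sum over the real embeddings of $K$, and the inverse covariances give it a Euclidean norm. Since the covariances agree, the adjoint $\pi_\alpha^*$ is an isometry, and $\pi_\alpha^*y$ is the shortest real preimage of $y$. Each $y\in\Lambda_e$ has a preimage in $\Lambda_v$ within a bounded distance of $\pi_\alpha^*y$.

For a half-edge $\alpha$ of $e$ at $v$, let $N_\alpha\subset V_e$ consist of the states whose value at that end is zero. Since $d_v\ge3$,

$$\pi_\alpha(\ker\pi_\beta)=N_\alpha\ \text{ for all }\beta\ne\alpha\text{ at }v,\qquad V_e=N_{e^-}\oplus N_{e^+}.\tag{7}$$

For a finitely supported signed measure $\nu=(\nu_v)$ on $\bigsqcup\Lambda_v$, define its *defect* by

$$(\partial\nu)_e=(\pi_{e^-})_*\nu_u-(\pi_{e^+})_*\nu_v.$$

The *radius* of a measure is the largest norm of a point in its support, and $\|\cdot\|$ denotes total variation. We seek a nonnegative measure with no defect. The first lemma moves a defect toward the origin by adding mass. The second removes it there with a small signed correction.

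**Lemma 6.2.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. If $\omega$ is a signed measure on $\bigsqcup\Lambda_e$ of radius at most $R$, then there is a finitely supported $\nu\ge0$ such that $\omega+\partial\nu$ has radius at most $\varepsilon R+C_\varepsilon$ and norm at most $C_\varepsilon\|\omega\|$.*

*Proof.* Treat each atom of $\omega$ separately. For an atom at $y\in\Lambda_e$, let $\alpha=e^+$ if it is positive and $\alpha=e^-$ if it is negative. Cancel it by placing its absolute mass on a lattice preimage $s$ of $y$ near $\pi_\alpha^*y$.

This creates an atom at $\pi_\beta s$ for each other half-edge $\beta$ at that vertex. In the next round, the same rule cancels this atom through the opposite half-edge $\bar\beta$. States therefore travel along non-backtracking walks under the maps $\pi_\beta\pi_\alpha^*$, with a bounded error in each round. These maps have norm at most 1.

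Suppose that two consecutive maps $y\mapsto y'\mapsto y''$ preserve the norm of $y$, where $y'=\pi_\beta\pi_\alpha^*y$. Equality at the first step gives $\pi_\beta^*y'=\pi_\alpha^*y$, which is orthogonal to $\ker\pi_\alpha$. So $y'\perp N_\beta$ by (7). Equality at the second step likewise gives $y'\perp N_{\bar\beta}$. Thus $y'=0$, and so $y=0$.

There are finitely many such compositions, so they all have norm at most some $\theta<1$. After $2n$ rounds, the radius is at most $\theta^nR+O(n)$, and the total variation has grown by a factor of at most $(\max d_v)^{2n}$. Choose $n$ with $\theta^n\le\varepsilon$. □

**Lemma 6.3.** *There is a constant $C$ with the following property. If $\omega$ lies in the image of $\partial$ and has radius at most $r$, where $r\ge1$, then $\omega=\partial\nu$ for a signed measure $\nu$ of radius at most $Cr$ with $\|\nu\|\le Cr^C\|\omega\|$.*

*Proof.* View measures as elements of the group rings $\mathbb R[\Lambda]$, writing $[y]$ for a unit mass at $y$. Pushforward is then a ring homomorphism.

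Fix $e$. Choose a $\mathbb Q$-basis $a_1,\dots,a_m\in\Lambda_e$ of $V_e$ in which each $a_i$ belongs to $N_\alpha$ for a half-edge $\alpha$ of $e$, say at $v$. By (7), after multiplying $a_i$ by a positive integer, for each $\beta\ne\alpha$ at $v$ there is $s_\beta\in\Lambda_v\cap\ker\pi_\beta$ with $\pi_\alpha s_\beta=a_i$. If $\hat y$ is a lattice preimage of $y$ near $\pi_\alpha^*y$, then

$$\partial\Big([\hat y]\prod_{\beta\ne\alpha}(1-[s_\beta])\Big)=\pm[y](1-[a_i])^{d_v-1}.\tag{8}$$

Any $y\in\Lambda_e$ with $|y|\le r$ can be written as $y_0+\sum n_ia_i$, with $y_0$ in a fixed finite set and integers $n_i=O(r)$. For fixed $d$ and any integer $n$, Taylor expansion at 1 gives

$$X^n=q(X)+(1-X)^{d}Q(X),$$

where $q$ is a polynomial of degree less than $d$. The Laurent polynomial $Q$ has exponents $O(|n|+1)$, and the coefficients of $q$ and $Q$ are polynomially bounded in $|n|$.

Apply this with $X=[a_i]$ for each $i$ in turn, and use (8). We obtain $\omega=\partial\nu'+\omega'$, where $\nu'$ has radius $O(r)$ and $\omega'$ is supported on a fixed finite set. Both have norm at most $\|\omega\|$ times a polynomial in $r$.

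Finally, $\omega'$ lies in the image of $\partial$. The measures in that image with this support form a fixed finite-dimensional space. Choosing preimages of a basis of that space completes the proof. □

*Proof of Theorem 6.1.* For large $\tau$, put on each $\Lambda_v$ the probability measure proportional to $\exp(-\pi|s|^2/\tau^2)$. Its pushforward under $\pi_\alpha$ gives $y$ a mass proportional to

$$e^{-\pi|y|^2/\tau^2}\sum_{s\in\Lambda_v\cap\ker\pi_\alpha}e^{-\pi|s+c_y|^2/\tau^2},$$

where $c_y$ lies in the real kernel of $\pi_\alpha$. By Poisson summation, the sum is independent of $c_y$ up to a uniform factor $1+O(e^{-c\tau^2})$, for some $c>0$. The two pushforwards on each edge therefore differ by $O(e^{-c\tau^2})$ in total variation.

Let $\nu_0$ be the restriction of these measures to radius $R=\tau^{3/2}$. The normalizing constant at $v$ has order $\tau^{\operatorname{rank}\Lambda_v}$. Comparing with the Gaussian of width $\sqrt2\,\tau$ shows that the discarded mass is $O(e^{-\pi R^2/2\tau^2})$. Consequently,

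$$\|\partial\nu_0\|=O(e^{-\pi\tau/2}),\qquad \nu_0(s)\ge\tau^{-O(1)}e^{-\pi\tau/4}\ \text{ for }|s|\le R/2.$$

Take $C$ from Lemma 6.3. Apply Lemma 6.2 to $\partial\nu_0$ with $\varepsilon=1/(4C)$, obtaining $\nu_1\ge0$. For large $\tau$, Lemma 6.3 then gives $\nu_2$ of radius at most $R/2$ with

$$\partial\nu_2=\partial(\nu_0+\nu_1),\qquad\|\nu_2\|\le\tau^{O(1)}e^{-\pi\tau/2}.$$

Hence $\nu=\nu_0+\nu_1-\nu_2$ is finitely supported and has no defect. For large $\tau$ it is nonnegative, and positive on every lattice star of norm at most $R/2$.

The equations $\partial\nu=0$ have integer coefficients, so we may replace $\nu$ by a positive integer solution with the same support. By connectivity, all the $\nu_v$ have the same total mass $k$.

Make $\nu_v(s)$ copies of $v$ labeled by the star $s$. Across each edge, match copies that carry the same state, which is possible because $\partial\nu=0$. These matchings define a $k$-cover, and the values $x_v$ in the labels form a kernel vector. It is nonzero because some label is a nonzero star. □

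## 7. Periodic Behavior

The conjecture in [1] is stated informally. In the cases proved there, the periodic solution is rearranged into a fixed point on a finite cover. We use a weaker requirement, so that our counterexample also rules out any such rearrangement.

**Definition 7.1.** *A periodic solution with nondegenerate limiting beliefs and nonconstant estimates is **explained by a cover** if, on some finite cover, min-sum has a fixed point with nondegenerate beliefs whose estimates differ from the lift of the minimizer.*

**Theorem 7.2.** *Let $\Gamma$ be rational and positive definite with connected graph. Suppose that min-sum converges to a periodic solution as in Definition 7.1. This solution is explained by a cover if and only if no prime obstructs $\Gamma$.*

*Proof.* The estimates do not converge, so $\Gamma$ is not walk-summable [3]. By (1), the $a^t_{ij}$ are nondecreasing in $t$. They therefore converge to a fixed point of (1) with nondegenerate beliefs, and this fixed point lifts to every cover. By Lemma 2.1, the solution is explained by a cover exactly when some cover is singular. Apply Theorem 3.2. □

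In particular, the conjecture holds in this sense, for every period, on the matrices of Corollary 3.4.

### 7.1. A 4-Periodic Counterexample

Let $G=K_{3,9}$, with left vertices $i\in\{1,2,3\}$ and right vertices $(j,k)\in\{1,2,3\}^2$. Let the diagonal of $\Gamma$ be $66$ on the left and $38$ on the right, and set

$$\Gamma_{i,(j,k)}=\begin{cases}-16&\text{if }i=j,\\ 9&\text{if }i\ne j.\end{cases}$$

Let $h$ be $66$ on the left and $2$ on the right. Then $\Gamma x=h$, where $x$ is $1$ on the left and $0$ on the right.

**Theorem 7.3.** *This matrix is positive definite, and all of its finite covers are nonsingular. From zero messages, min-sum converges to a solution of period exactly four with nondegenerate beliefs. This solution is not explained by any cover.*

*Proof.*

*Definiteness.* If $W$ is the $3\times9$ off-diagonal block, then $WW^T$ has eigenvalues $12,1875,1875$. All are less than $66\cdot38=2508$, so $\Gamma$ is positive definite.

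*Covers.* Every cover has the form $\Gamma_0+9J$, where $J$ is integral and $\Gamma_0$ is a direct sum of copies of the $4\times4$ block on $\{i,(i,1),(i,2),(i,3)\}$. That block has determinant $38^2\cdot1740$, which is not divisible by 9. So $3\Gamma_0^{-1}$ is 3-adically integral. A primitive integer kernel vector would satisfy $y=-9\Gamma_0^{-1}Jy\equiv0\pmod 3$, which is impossible.

*Curvatures.* By symmetry, a message depends only on the side that sends it and on the weight of its edge. Index the weights $-16$ and $9$ by $0$ and $1$. The sums in (1) and (2) act by

$$N=\begin{pmatrix}2&6\\3&5\end{pmatrix}\text{ on the left},\qquad N=\begin{pmatrix}0&2\\1&1\end{pmatrix}\text{ on the right}.$$

Equation (1) has the fixed point $a=(8,3)$ and $(A_0,A_1)=(32,27)$ on both sides, and every belief there has curvature 24. Put $\delta^t=(8,3)-a^t$. With $\delta^{t-1}$ taken from the opposite side,

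$$A^t=(32,27)+N\delta^{t-1},\qquad \delta^t=\operatorname{diag}(8/A_0^t,\;3/A^t_1)\,N\delta^{t-1}.$$

Hence $\delta^t>0$, the entries of $A^t$ lie in $[27,66]$, and $\delta^t\le\operatorname{diag}(\frac14,\frac19)N\delta^{t-1}$. The resulting two-step bound for messages sent from the right has row sums $4/9$ and $26/81$. So $\delta^t\to0$ geometrically.

The same recursion shows that, at all times,

$$\frac{\delta_0}{\delta_1}\le\frac83\cdot\frac65\cdot\frac{66}{27}<8\ \text{ on the left},\qquad \frac{\delta_1}{\delta_0}\le\frac38\cdot\frac92\cdot\frac{66}{27}<5\ \text{ on the right}.\tag{9}$$

*Estimates.* The initial errors in (2) are $(16,-9)$ from the left and zero from the right. Let $e^t$ denote the errors sent from the right. They vanish at even times, and $e^1=-(288,63)/38$.

Let $c=(16/A_0,\,9/A_1)$ be evaluated on the left at time $t+1$, and let $c'$ be the same vector on the right at time $t+2$. Then $e^{t+2}=-B_te^t$, where

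$$B_t=\begin{pmatrix}6c_0'c_1&10c_0'c_1\\ c_1'(2c_0-3c_1)&c_1'(6c_0-5c_1)\end{pmatrix}\longrightarrow\begin{pmatrix}1&5/3\\0&4/9\end{pmatrix}$$

geometrically. The inequality $2c_0\ge3c_1$ is equivalent to $21\delta_0\ge\delta_1$ on the right, which holds by (9). So $B_t$ is entrywise nonnegative.

The limiting matrix has eigenvalues $1$ and $4/9$, and the deviations from it are summable. Therefore $(-1)^{n+1}e^{2n+1}$ converges to a vector $(\kappa,0)$. By nonnegativity,

$$\kappa\ge\frac{288}{38}\prod_{t\text{ odd}}(B_t)_{00}>0,$$

since the factors are positive and tend to 1 geometrically.

By (2), all messages and estimates converge along residue classes modulo four. The estimates on the left approach the cycle

$$1,\quad1+\kappa/8,\quad1,\quad1-\kappa/8.$$

Since every cover is nonsingular, Lemma 2.1 shows that every fixed point with nondegenerate beliefs, on every cover, returns the lift of $x$. □

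Covers therefore do not explain all periodic behavior, even for quadratic minimization. By Theorem 7.2, every connected rational counterexample has the same cause as this one: an obstructing prime.

## A. Constant Twisted Determinants

This appendix proves the two lemmas used in Theorem 5.2. Here $Q$ is a symmetric matrix over an arbitrary field, with the simple graph of its nonzero off-diagonal entries.

The configurations in the first lemma go back to Aomoto [12]. Over the reals, the lemma is essentially the description of flat bands in [13], [14]. We need it in positive characteristic, so we give a direct proof.

**Lemma A.1.** *Suppose that $\det Q(z)=0$ identically. Then there are disjoint, mutually nonadjacent vertex sets $X_1,\dots,X_m$ such that:*

1. *each $X_a$ induces a tree;*
2. *each $Q_{X_a}$ has a nowhere zero kernel vector $\phi_a$;*
3. *their union has fewer than $m$ outside neighbors.*

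*Proof.* Let $x(z)$ be a nonzero kernel vector over the field of rational functions, and write $f^*(z)=f(z^{-1})$. Then $x^*$ is a left kernel vector. Differentiate $Q(z)x=0$ with respect to $z_{uv}$ and multiply on the left by $x^*$. This gives

$$z_{uv}x_u^*x_v=z_{uv}^{-1}x_v^*x_u.$$

For adjacent $u,v$ in the support of $x$, the ratio $z_{uv}x_v/x_u$ is therefore fixed by $*$. The product of these ratios around a cycle would be a nonconstant monomial fixed by $*$, which is impossible. So the support induces a forest.

On each component $X_a$, the twist can be removed by scaling the vertices by monomials. A tree matrix with a nowhere zero kernel vector has a one-dimensional kernel, as one sees by working inward from the leaves. After this scaling, $x$ therefore equals $t_a\phi_a$ on $X_a$, where $t_a\ne0$ and $\phi_a$ is a nowhere zero kernel vector over the ground field.

The equations at vertices $v$ outside the support form a linear system in the $t_a$. Its $(v,a)$ entry is a linear form in the variables $z_{vu}$ with $u\in X_a$, and is nonzero exactly when $v$ is adjacent to $X_a$. Different entries are forms in disjoint sets of these variables.

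If the trees could be matched to distinct outside neighbors, the system would have a nonzero maximal minor, forcing $t=0$. By Hall's theorem, some subfamily of the trees has fewer neighbors than members. This subfamily is the one required. □

**Lemma A.2.** *If every vertex has degree at least two, then $\det Q(z)$ is not a nonzero constant.*

*Proof.* We may assume that the graph is connected, with vertex set $V$. Write $P_W=\det Q(z)_W$, with $P_\emptyset=1$. By (3) and symmetry, a nonzero $P_W$ has degree 1 in a variable if it depends on that variable, and degree 0 otherwise.

Let $C$ be an oriented cycle in $W$. The terms of $P_W$ whose permutation contains $C$ sum to a nonzero monomial times $P_{W-C}$, and no other terms can cancel them. Hence

$$P_W\text{ constant}\ \Longrightarrow\ P_{W-C}=0\ \text{ for every cycle }C\text{ in }W.\tag{10}$$

Suppose that $P_W$ is constant. Expanding at $v\in W$ and using (10) gives

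$$P_W=Q_{vv}P_{W-v}-\sum_{u\in W-v}Q_{uv}^2P_{W-u-v}.\tag{11}$$

For an edge $uv$ in $W$, the $(u,v)$ cofactor is a sum over paths between $u$ and $v$. Every path other than the edge closes up to a cycle, so it contributes zero by (10). With $R=P_{W-u-v}$, the Desnanot–Jacobi identity becomes

$$P_{W-u}P_{W-v}=R\,(P_W+Q_{uv}^2R).$$

Comparing degrees in any variable $z_f$ gives two rules.

- (a) If $R$ depends on $z_f$, then so do both $P_{W-u}$ and $P_{W-v}$.
- (b) If $P_{W-u}$ depends on $z_f$ and $P_{W-v}\neq0$, then $R$ depends on $z_f$, and hence so does $P_{W-v}$.

Now suppose that $P_V$ is a nonzero constant. Then $P_{V-v_0}$ is constant, possibly zero, for some $v_0$. Otherwise, by (b) and connectivity, all the $P_{V-v}$ would depend on a common variable $z_f$. This is false when $v$ is an end of $f$.

For a simple path $v_0,\dots,v_k$ starting at this vertex, put $W_k=V-\{v_0,\dots,v_k\}$ and $W_{-1}=V$. By (a) and induction, every $P_{W_k}$ is constant. By (11), some such path has $P_{W_k}\ne0$. Choose a longest one.

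If $v_k$ had a neighbor $v\in W_k$, then (11), applied to $W_k$ at $v$, would give a longer path of this kind. So all neighbors of $v_k$ lie on the path. Since $v_k$ has degree at least two, it is adjacent to some $v_j$ with $j\le k-2$. The cycle $C=(v_j,\dots,v_k)$ lies in $W_{j-1}$, and $P_{W_{j-1}-C}=P_{W_k}\ne0$. This contradicts (10). □
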